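# ASYMPTOTIC OPTIMALITY OF THE HEXAGONAL GRID FOR PASSIVE MAXIMIZATION OF SHORT-RANGE ISOTROPIC GAUSSIAN FIELDS ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A passive algorithm for global optimization fixes its observation sites in advance. We ask which such algorithm has the least average error as the number of sites grows. The objective is a smooth random function on the two-dimensional sphere, with a rotation invariant distribution and a unique nondegenerate maximum. We prove that the hexagonal grid attains the optimal asymptotic constant exactly, among all passive algorithms, if a certain moment of the eccentricity of the peak is below an absolute constant. This covers heat kernel and smooth Matérn Gaussian fields of sufficiently short correlation length, and random spherical harmonics of large odd degree. Some restriction is necessary: for other distributions every lattice is worse than Monte Carlo by an arbitrarily large factor. The asymptotic efficiency of Monte Carlo relative to the best passive algorithm always lies between 0.50 and 0.95.

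## 1 INTRODUCTION

We study the approximation of the maximum of a random function of two variables by the largest of $n$ observed values, the sites being chosen before any value is seen. Our aim is to find the best placement of the sites for large $n$, and to measure what is lost by placing them at random.

Calvin (1994) compared the uniform grid with independent uniform sites for stationary processes on the circle, and found the grid six times as efficient at a quadratic peak. He pointed out that finding the optimal passive algorithm is difficult even for stationary Gaussian processes. For Brownian motion the optimal order of the error is due to Ritter (1990).

In one dimension the curvature of a quadratic peak only multiplies the error. In two dimensions the peak is elliptical, with random axes. For one known ellipse the problem is that of optimal quantization, and the answer is the lattice that is hexagonal in the metric of that ellipse (Fejes Tóth 1953, Newman 1982). Stability versions and extensions are given by Gruber (2001), Bourne et al. (2014) and Bourne and Cristoferi (2021), in each case for a given metric. Here one set of sites has to serve a continuum of metrics, and it cannot be hexagonal in all of them. For a Gaussian field these metrics are also arbitrarily elongated, so that distant sites compete with each other.

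We show that the hexagonal grid is nevertheless optimal when the peak is usually close to round. The distribution is held fixed, and the grid attains the limiting constant exactly. To my knowledge no such result was available for a random metric. The threshold for roundness is an absolute constant, which we do not compute. The control of distant sites through nearest neighbor distances and geometric rigidity follows an idea from the crystallization theorem of Theil (2006).

Section 2 reduces the problem to one in the plane. Section 3 proves the optimality theorem, and Section 4 applies it to Gaussian fields. Section 5 compares lattices and random search when the shape of the peak is unrestricted.

## 2 BACKGROUND

Let $f$ be a random $C^2$ function on the unit sphere in $\mathbb R^3$. We make the following assumption throughout.

**(A)** The distribution of $f$ is invariant under rotations, and $E\|f\|_{C^2}<\infty$. With probability one $f$ has a unique maximizer $x^*$, and its Hessian there is negative definite.

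For a finite set $T$ of sites, put
$$\Delta^T=f(x^*)-\max_{y\in T}f(y),\qquad e_n=\inf_{|T|\le n}E\Delta^T .$$
Choosing $T$ at random, independently of $f$, cannot give an average error below $e_n$. We write $\Delta_n^R$ for the error with $n$ independent uniform sites.

Denote the eigenvalues of $-\frac12\operatorname{Hess}f(x^*)$ by $a(1+s)$ and $a(1-s)$, with $a>0$ and $0\le s<1$. We call $s$ the eccentricity. On the plane define the quadratic forms
$$q_{s,\theta}(x)=|x|^2\bigl(1+s\cos 2(\arg x-\theta)\bigr).$$
Angle brackets denote the average over $\theta$.

A *pattern* is a nonempty, locally finite, doubly periodic subset $X$ of the plane. With $\rho(X)$ its density, set
$$F_s(X)=\rho(X)\,\operatorname*{mean}_x\Bigl\langle\min_{y\in X}q_{s,\theta}(x-y)\Bigr\rangle,\qquad K(X)=E\bigl[aF_s(X)\bigr].$$
These quantities do not change under similarities. Finally, let
$$K_*=\inf_X K(X),\qquad K_R=\frac1\pi E\bigl[a\sqrt{1-s^2}\bigr].$$

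The first result is proved by the usual localization argument of quantization theory (Zador 1982, Graf and Luschgy 2000).

**Theorem 1** *Under (A), $ne_n\to4\pi K_*$ and $nE\Delta_n^R\to4\pi K_R$. For each pattern $X$, the $X$-grids $T_n$ constructed below have at most $n$ sites and satisfy $nE\Delta^{T_n}\to4\pi K(X)$.*

**Proof:** Call a sequence $T_n$ *spread* if every point of the sphere is within $Mn^{-1/2}$ of $T_n$, for some constant $M$. Then $n\Delta^{T_n}\le CM^2\|f\|_{C^2}$.

Use stereographic coordinates, in which the metric is $\varphi(x)|dx|$ with $\varphi(x)=2/(1+|x|^2)$. These coordinates are conformal, so
$$f(x^*)-f(y)=\varphi(x^*)^2\,a\,q_{s,\theta}(y-x^*)+o(|y-x^*|^2).$$
By invariance $x^*$, $\theta$ and $(a,s)$ are independent, $x^*$ has density $\varphi^2/4\pi$, and $\theta$ is uniform. By (A), the best site of a spread sequence is within $O(n^{-1/2})$ of $x^*$. Dominated convergence therefore gives, for each square $Q$,
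$$nE[\Delta^{T_n};x^*\in Q]=\frac n{4\pi}\int_Q\varphi(x)^4E\Bigl[a\min_{y\in T_n}q_{s,\theta}(x-y)\Bigr]dx+o(1).\tag{1}$$
For fixed $s$ and $x$ interior to $Q$, the minimum is eventually attained in $Q$. Hence on the right we may replace $T_n$ by any set that agrees with it in $Q$.

For the lower bound, take any sets of at most $n$ sites and make them spread by adding $\varepsilon n$ sites. Divide a large square into small squares $Q_j$. Let $Q_j$ contain $n_j$ sites, and let $\varphi_j=\inf_{Q_j}\varphi$. Apply (1) to the periodic extension of the sites in $Q_j$. Up to $o(1)$, this shows that $nE\Delta^{T_n}$ is at least
$$\frac{nK_*}{4\pi}\sum_j\frac{\varphi_j^4|Q_j|^2}{n_j}\ \ge\ \frac{K_*}{4\pi(1+\varepsilon)}\Bigl(\sum_j\varphi_j^2|Q_j|\Bigr)^2 .$$
The last sum can be made arbitrarily close to $4\pi$. Thus $\liminf ne_n\ge4\pi K_*$.

To construct an $X$-grid, fill each $Q_j$ with a dilated copy of $X$ whose density is $n/4\pi$ times the mean of $\varphi^2$ on $Q_j$. Fill the rest of the sphere evenly, with a number of sites proportional to its area. That remainder contributes at most a constant times its area to $\limsup nE\Delta^{T_n}$. By (1), the squares contribute an amount that tends to $K(X)\int\varphi^2=4\pi K(X)$ as they shrink and exhaust the plane. Let them do so slowly as $n\to\infty$, and reduce the densities by a factor $1-o(1)$ so that there are at most $n$ sites. This proves the statements about $X$-grids and $e_n$.

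For random sites, the set $\{f(x^*)-f\le t\}$ has area asymptotic to $\pi t/(a\sqrt{1-s^2})$. Given $f$, therefore, $n\Delta^R_n$ converges in distribution to an exponential variable with mean $4a\sqrt{1-s^2}$. Its conditional second moment is at most $C\|f\|_{C^2}^2$, so the means converge. □

## 3 PROBABILITIES WITH NEARLY ROUND PEAKS

Let $\Lambda$ be the hexagonal lattice generated by $v_1=(1,0)$ and $v_2=(1/2,\sqrt3/2)$. The *hexagonal grid* is the $\Lambda$-grid. From now on $C$ and $c$ denote positive absolute constants that may change from line to line.

**Theorem 2** *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that (A) holds and*
$$E\bigl[a\,s(1-s)^{-7/4}\bigr]\le\varepsilon_0\,Ea.\tag{2}$$
*Then $K(X)\ge K(\Lambda)$ for every pattern $X$, with equality only if $X$ is similar to $\Lambda$. Consequently $ne_n\to4\pi K(\Lambda)$, and the hexagonal grid is asymptotically optimal among all passive algorithms.*

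The proof occupies this section. Scale $X$ to have the density of $\Lambda$, and let it have $N$ points per period. Fix a periodic Delaunay triangulation of $X$. Modulo periods it has $2N$ triangles and a set $\Omega$ of $6N$ directed edges. All sums over points, edges or triangles of $X$ are taken modulo periods.

For a triangle $\Theta$ put
$$w_s(\Theta)=\int_\Theta\Bigl\langle\min_{y\in X}q_{s,\theta}(x-y)\Bigr\rangle dx,$$
and let $w_s^0$ be the corresponding value for a triangle of $\Lambda$. Define
$$D_s=\sum_\Theta\bigl(w_s(\Theta)-w_s^0\bigr)=\frac{3N}4\bigl(F_s(X)-F_s(\Lambda)\bigr),\qquad D=D_0 .$$
We will show that $D\ge0$, and that for $0\le s<1$,
$$D_s\ge\bigl(1-Cs(1-s)^{-7/4}\bigr)D.\tag{3}$$

### 3.1 Round Peaks

We need Fejes Tóth's inequality with a quadratic remainder. Let $V_y$ be the Euclidean Voronoi cell of $y\in X$.

**Lemma 1** *There are periodic numbers $\delta_y\ge0$ with $\sum_y\delta_y=D$, and an absolute constant $c_0\in(0,1)$, such that:*

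*(i) The degree of $y$, the area of $V_y$, and $\int_{V_y}|x-y|^2dx$ are at most $C(1+\delta_y)$.*

*(ii) If $\delta_y\le c_0$, then $y$ has six neighbors. After a rigid motion taking $y$ to $0$, they are within $C\sqrt{\delta_y}$ of the six unit vectors of $\Lambda$. The cell $V_y$ is interior to the union of the six triangles at $y$.*

**Proof:** To a directed edge $(y,y')$ associate the triangle with apex $y$ and base $V_y\cap V_{y'}$. Let it have apex angle $\alpha$, area $A$, and sides $r,r'$ at the apex. Its second moment about $y$ is
$$\frac A6(r^2+r'^2+rr'\cos\alpha)=\frac{A^2}{3p(\alpha)}+\frac A6(r-r')^2,\qquad p(\alpha)=\frac{\sin\alpha}{2+\cos\alpha}.$$
We have $p''=2\sin\alpha\,(\cos\alpha-1)/(2+\cos\alpha)^3$, which is negative on $(0,\pi)$. So the tangent line $\bar p$ to $p$ at $\pi/3$ satisfies $\bar p-p\ge c(\alpha-\pi/3)^2$ on $[0,\pi]$.

Put $A_0=\sqrt3/12$ and $k=A_0/(3p(\pi/3))$. The moment equals $2kA-3k^2\bar p(\alpha)+\eta$, where
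$$\eta=\frac{(A-3kp)^2}{3p}+3k^2(\bar p-p)+\frac A6(r-r')^2 .$$
If the base is a single point, then $\alpha=A=0$ and we read the first term as zero. Since $p$ is bounded and Lipschitz,
$$\eta\ge c\bigl[(\alpha-\pi/3)^2+(A-A_0)^2+A(r-r')^2\bigr].\tag{4}$$
Over $\Omega$ the mean of $A$ is $A_0$ and the mean of $\alpha$ is $\pi/3$. For $\Lambda$ every $\eta$ vanishes. Hence $\sum_\Omega\eta=D$. Let $\delta_y$ be the sum of $\eta$ over the edges leaving $y$.

At most twelve of these edges have $\alpha\ge\pi/6$, and the others have $\eta\ge c$. This bounds the degree. The area and the moment of each associated triangle are at most $C(1+\eta)$, which proves (i).

If $\delta_y$ is small, (4) and $rr'\sin\alpha=2A$ show that each associated triangle is within $C\sqrt{\delta_y}$ of an equilateral one of side $1/\sqrt3$. There must be six of them. The neighbors of $y$ are its mirror images in their bases, and (ii) follows. □

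In particular $D\ge0$, with equality only when $X$ is congruent to $\Lambda$. The computation also gives $F_0(\Lambda)=5/(18\sqrt3)$.

Call $y$ *regular* if $\delta_y\le c_0$, and call a triangle regular if its three vertices are. By (i), the degrees of the irregular points sum to at most $CD$. By (ii), the irregular triangles are covered by the Voronoi cells of the irregular points and their neighbors. Therefore
$$\sum_{\Theta\ \mathrm{irregular}}\bigl(1+|\Theta|+w_0(\Theta)\bigr)\le CD.\tag{5}$$

For $\omega\in\Omega$ with tail $y$, put $\delta(\omega)=\min(1,\delta_y)$. Let $\xi(\omega)$ be the length of $\omega$ minus one if $y$ is regular, and zero otherwise. Then
$$\xi(\omega)^2\le C\delta(\omega),\qquad\sum_\omega\delta(\omega)\le CD.\tag{6}$$
Each directed edge has exactly one triangle on its left. For a regular triangle, summing over its three edges,
$$|\Theta|-\frac{\sqrt3}4=\frac1{2\sqrt3}\sum\xi(\omega)+O\Bigl(\sum\delta(\omega)\Bigr).$$
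The mean area of all the triangles is exactly $\sqrt3/4$. With (5) and (6) this gives
$$\Bigl|\sum_{\omega\in\Omega}\xi(\omega)\Bigr|\le CD.\tag{7}$$
Thus the elongations of the edges cancel to first order.

### 3.2 Slightly Elongated Peaks

**Lemma 2** *For $s\le1/4$, $|D_s-D|\le CsD$.*

**Proof:** Let $\Theta$ be regular and $x\in\Theta$. If $c_0$ is small enough, some vertex of $\Theta$ is within $0.6$ of $x$, and every point of $X$ other than the three vertices is farther than $0.8$ from $x$. (For $\Lambda$ the two bounds are $1/\sqrt3$ and $\sqrt3/2$.) Since $\frac54(0.6)^2<\frac34(0.8)^2$, the minimum in $w_s(\Theta)$ is attained at a vertex.

The inner product defined by $q_{s,\theta}$ is at least $\frac12-s$ on two unit vectors at angle $\pi/3$. So $\Theta$ is acute in that metric, and the regions nearest to its vertices are quadrilaterals that depend smoothly on all the data.

It follows that $w_s(\Theta)$ is a smooth function of $s$ and the three side lengths, symmetric in the latter. Thus $w_s-w_0$, as a function of the side lengths, has $C^2$ norm at most $Cs$. Taylor's formula gives
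$$w_s(\Theta)-w_0(\Theta)=w_s^0-w_0^0+\gamma_s\sum\xi(\omega)+O\Bigl(s\sum\delta(\omega)\Bigr),\qquad|\gamma_s|\le Cs .$$
For irregular triangles use $|w_s-w_0|\le sw_0$, which holds for $\Lambda$ too. Now sum over all triangles and apply (5), (6) and (7). □

### 3.3 Very Elongated Peaks

Put $\kappa=1/(1-s)$. In the next estimate the exponent must be less than 2 for the application to Gaussian fields.

**Lemma 3** *For $0\le s<1$, $D_s\ge-C\kappa^{7/4}D$.*

We use the rigidity theorem of Friesecke et al. (2002). For a bounded Lipschitz domain $P$ and $Y\in W^{1,2}(P,\mathbb R^2)$, there is a rotation $R$ with
$$\int_P|\nabla Y-R|^2\le C_P\int_P\operatorname{dist}^2(\nabla Y,SO(2)).\tag{8}$$
The constant $C_P$ is unchanged when $P$ is dilated.

**Proof of Lemma 3:** Write $q=q_{s,\theta}$, and use the same letter for the associated bilinear form. We have $|x|^2/\kappa\le q(x)\le2|x|^2$ and $\det q\le2/\kappa$. Put $\Gamma=\kappa^{1/2}\log(2\kappa)$.

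*Step 1: estimates for the lattice.* Let $b$ be the minimum of $q$ on $\Lambda\setminus\{0\}$. Then $b\le2$, and the minimum is attained at a vector with $|v|^2\le2\kappa$. Since $\langle1/q(v)\rangle=|v|^{-2}(1-s^2)^{-1/2}$, summing over such $v$ gives
$$\langle1/b\rangle\le C\Gamma.\tag{9}$$

Let $\lambda(x)$ be the point of $\Lambda$ nearest to $x$ in the metric $q$, and put $h(x)=q(x-\lambda(x))$. Clearly $h\le2/3$. The lattice lies on lines parallel to its $q$-shortest vector, and their squared $q$-spacing is $\frac34\det q/b$. Minkowski's theorem gives $b^2\le C\det q$. Hence $h\le b/4+C\det q/b\le C/(\kappa b)$, and
$$|x-\lambda(x)|^2\le C/b.\tag{10}$$

Let $g(x)$ be the difference between the two smallest of the values $q(x-\lambda)$, $\lambda\in\Lambda$. Let $V$ be the $q$-Voronoi cell of $0$. If $x\in(1-t)V$, then $q(x-v)-q(x)\ge tq(v)\ge tb$ for all nonzero $v\in\Lambda$. So in a fundamental domain of $\Lambda$,
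$$\operatorname{area}\{g\le t\}\le Ct/b.\tag{11}$$

*Step 2: local charts.* Two operations permute $\Omega$: reversing an edge, and turning it to the next edge around its tail. Let $P$ be the hexagon of side $L=\lceil C_1\kappa^{1/2}\rceil$ centered at $0$ and made of triangles of $\Lambda$, where $C_1$ is a large absolute constant.

For each directed edge $\beta$ of $P$, fix a word in the two operations that carries $(0,v_1)$ to $\beta$ in $\Lambda$. We choose a word that follows a shortest lattice path to the tail of $\beta$ and then turns. The same word defines a permutation $\pi_\beta$ of $\Omega$. Set $S(\omega)=\sum_\beta\delta(\pi_\beta\omega)$. There are at most $C\kappa$ edges $\beta$, so by (6),
$$\sum_\omega S(\omega)\le C\kappa D.\tag{12}$$

Call $\omega$ *good* if $S(\omega)\le c_1\kappa^{-1/5}$, where $c_1\le c_0$ is a small absolute constant. Fix a good $\omega$ and a representative of it in the plane. The tails of all the $\pi_\beta\omega$ are regular, and so have degree six.

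There is then an orientation preserving simplicial map $Y$ from $P$ to the Delaunay triangulation with $Y(\beta)=\pi_\beta\omega$. It is built one hexagonal ring at a time. At each stage the images of the boundary vertices are tails of edges $\pi_\beta\omega$. They have degree six, so the map extends consistently to the next ring.

Extend $Y$ affinely on each triangle. Lemma 1(ii) gives $\int_P\operatorname{dist}^2(\nabla Y,SO(2))\le CS(\omega)$. By (8), after a rigid motion of $X$,
$$Y(x)=x+u(x),\qquad u(0)=0,\qquad\|\nabla u\|_{L^2(P)}^2\le CS(\omega).$$
This motion does not affect $w_s$, which is an average over $\theta$. Since $\nabla u$ is constant on unit triangles, $\|\nabla u\|_{L^{5/2}}\le C\|\nabla u\|_{L^2}$. Morrey's inequality now bounds $m=\sup_P|u|$:
$$m^2\le CL^{2/5}S(\omega)\le C\kappa^{1/5}S(\omega).\tag{13}$$

Choose $c_1$ so that $m\le1/10$. By a degree argument $Y(P)$ contains the disc of radius $L/2$ about $0$. Since $Y(P)$ is a union of Delaunay triangles, every point of $X$ in that disc is $Y(\lambda)$ for some $\lambda\in\Lambda\cap P$.

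*Step 3: linearization.* Let $\Theta_0$ be the triangle with vertices $0,v_1,v_2$. The triangle to the left of $\omega$ is $\Theta_\omega=Y(\Theta_0)$. For $x\in\Theta_0$ we have $q(Y(x)-Y(0))\le3$. So if $C_1$ is large, the point of $X$ that is $q$-nearest to $Y(x)$ has the form $Y(\lambda')$. Also $\lambda(x)\in P$.

For $\lambda\in\{\lambda',\lambda(x)\}$ the value $q(x-\lambda)$ is bounded, and
$$q(Y(x)-Y(\lambda))=q(x-\lambda)+2q\bigl(x-\lambda,u(x)-u(\lambda)\bigr)+q\bigl(u(x)-u(\lambda)\bigr).$$
The last two terms are $O(m)$. Hence $\lambda'\ne\lambda(x)$ is possible only if $g(x)\le Cm$. In all cases,
$$\min_{y\in X}q(Y(x)-y)\ge h(x)+2q\bigl(x-\lambda(x),u(x)-u(\lambda(x))\bigr)-Cm\,1_{\{g(x)\le Cm\}}.$$
The Jacobian of $Y$ on $\Theta_0$ is $1+\operatorname{div}u+O(m^2)$. Integrate, average over $\theta$, and use (9) and (11). This gives
$$w_s(\Theta_\omega)\ge w_s^0+\ell(u)-C\Gamma m^2,\tag{14}$$
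where
$$\ell(u)=\Bigl\langle\int_{\Theta_0}\Bigl[h(x)\operatorname{div}u+2q\bigl(x-\lambda(x),u(x)-u(\lambda(x))\bigr)\Bigr]dx\Bigr\rangle .$$
The linear functional $\ell$ depends on $s$, but not on $X$ or $\omega$.

*Step 4: the linear term.* The functional $\ell$ vanishes on constants. It also vanishes on infinitesimal rotations, since for these the integrand is a multiple of $\partial h/\partial\theta$, and $h$ is Lipschitz and periodic in $\theta$. In evaluating $\ell$ we may therefore subtract an infinitesimal rigid motion, and assume that $u(0)=0$ and that $u(v_1)$ is parallel to $v_1$.

For $\beta=(\lambda,\mu)$ let $\xi_\beta(u)=(u(\mu)-u(\lambda))\cdot(\mu-\lambda)$. These linearized elongations are unaffected by the subtraction. On each triangle the symmetric part of $\nabla u$ is a fixed linear combination of three of them. The normalization expresses the skew part on $\Theta_0$ through the symmetric part. On two adjacent triangles $\nabla u$ agrees along the common edge, so the difference of the skew parts is a bounded combination of the symmetric parts.

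Follow a chain of $O(1+|\lambda|)$ triangles from $\Theta_0$ to $\lambda$. On the $j$th triangle, $\nabla u$ is a combination of elongations whose coefficients have total size $O(j)$. So $u(\lambda)$ is such a combination with total size $O(1+|\lambda|^2)$. The integrand in $\ell$ is a bounded combination of the values of $u$ at $0$, $v_1$, $v_2$ and $\lambda(x)$. By (9) and (10),
$$\ell(u)=\sum_\beta\gamma_\beta\,\xi_\beta(u),\qquad\sum_\beta|\gamma_\beta|\le C\Gamma,$$
with coefficients $\gamma_\beta$ that depend only on $s$.

*Step 5: summation.* For the displacement $u$ of Step 2 we have $\xi_\beta(u)=\xi(\pi_\beta\omega)+O(m^2)$. So (13) and (14) give, for good $\omega$,
$$w_s(\Theta_\omega)-w_s^0\ge\sum_\beta\gamma_\beta\,\xi(\pi_\beta\omega)-C\Gamma\kappa^{1/5}S(\omega).\tag{15}$$
With a larger $C$, (15) also holds when $\omega$ is not good. In that case $\kappa^{1/5}S(\omega)>c_1$, the left side is at least $-C$, and the sum is at most $C\Gamma$.

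Sum (15) over $\Omega$. Each triangle is counted three times, and each $\pi_\beta$ is a permutation. By (7) and (12),
$$3D_s\ge\Bigl(\sum_\beta\gamma_\beta\Bigr)\sum_\omega\xi(\omega)-C\Gamma\kappa^{6/5}D\ge-C\kappa^{17/10}\log(2\kappa)\,D .$$
Since $17/10<7/4$, the lemma follows. □

**Proof of Theorem 2:** Lemma 2 gives (3) for $s\le1/4$, and Lemma 3 gives it for $s>1/4$. Multiply (3) by $a$ and take expectations. With $\varepsilon_0=1/(2C)$ we obtain
$$K(X)-K(\Lambda)\ge\tfrac12(Ea)\bigl(F_0(X)-F_0(\Lambda)\bigr).$$
Lemma 1 and Theorem 1 complete the proof. □

## 4 GAUSSIAN PROBABILITIES

Let $f$ be a centered, rotation invariant Gaussian field with $C^3$ paths. Its components $f_j$ in the spaces of spherical harmonics of degree $j$ are independent. With $p_j=\operatorname{Var}f_j(x)$, its covariance at distance $t$ is $\sum_jp_jP_j(\cos t)$, where $P_j$ is the Legendre polynomial.

Assume that $p_j>0$ for some odd $j$. Then $\operatorname{Var}(f(x)-f(y))>0$ for all $x\ne y$, which makes the maximizer unique (Kim and Pollard 1990, Lemma 2.6). The gradient is a $C^2$ field with bounded density, so all critical points are nondegenerate (Azaïs and Wschebor 2009, Proposition 6.5). The norm $\|f\|_{C^2}$ is integrable by Fernique's theorem. Thus (A) holds.

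Let $\mathcal L$ be the Laplacian, and for any fixed point $x$ define
$$U=\frac{E[-\mathcal Lf(x^*)]}{\sqrt{\operatorname{Var}\mathcal Lf(x)}} .$$
This is the mean curvature of the graph at the highest peak, in units of its standard deviation at a fixed point.

**Theorem 3** *There is an absolute constant $U_0$ such that, for every Gaussian field as above with $U\ge U_0$, the hexagonal grid is asymptotically optimal among all passive algorithms:*
$$\lim_{n\to\infty}ne_n=4\pi K(\Lambda).$$
*For these fields the asymptotic efficiency of random search is $K_*/K_R=5\pi/(18\sqrt3)+O(1/U)$.*

**Proof:** Fix a point $x_0$. Write $-\frac12\operatorname{Hess}f(x_0)$ as $a_0$ times the identity plus a traceless part $z\in\mathbb R^2$, so that its eigenvalues are $a_0\pm|z|$. A rotation about $x_0$ through an angle $t$ fixes $a_0$, turns $\nabla f(x_0)$ through $t$, and turns $z$ through $2t$. These three Gaussian variables are therefore independent, and $z$ is $N(0,\sigma^2I)$ for some $\sigma$.

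Bochner's identity gives $E|\operatorname{Hess}f(x_0)|^2\le E(\mathcal Lf(x_0))^2$, that is, $E|z|^2\le Ea_0^2$. Since $a_0=-\mathcal Lf(x_0)/4$, it follows that
$$\sigma\le Ea/U.\tag{16}$$
If $\sigma=0$ then $s=0$ and there is nothing more to check, so assume $\sigma>0$.

The weighted Kac–Rice formula states that
$$E\sum_{x:\nabla f(x)=0}\Phi(x,f)=\int p_{\nabla f(x)}(0)\,E\bigl[|\det\operatorname{Hess}f(x)|\,\Phi(x,f)\bigm|\nabla f(x)=0\bigr]dx,$$
where $p_{\nabla f(x)}$ is the density of the gradient. This is proved for bounded continuous weights in Azaïs and Wschebor (2009, Theorem 6.4). It extends to bounded Borel weights because both sides define finite measures.

Apply the formula to the indicator that $x$ is the global maximizer, multiplied by a function of the Hessian. It shows that, given $a$, the eccentricity $s$ has a density on $[0,1)$ proportional to
$$s(1-s^2)\,e^{-a^2s^2/2\sigma^2}\,\psi(a,as),$$
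where
$$\psi(a,|z|)=P\bigl(f\le f(x_0)\text{ everywhere}\bigm|\nabla f(x_0)=0,\ a_0=a,\ z\bigr).$$
By rotation invariance this probability depends on $z$ only through $|z|$.

Under the conditioning, $f$ is a fixed Gaussian field plus a function that is linear in $(a,z)$. The set $\{f:f\le f(x_0)\}$ is convex. Prékopa's (1973) theorem states that marginals of log-concave functions are log-concave. Applied to finitely many points of the sphere and followed by a monotone limit, it shows that the probability is log-concave in $z$. Being rotation invariant, it is nonincreasing in $|z|$.

The function $s(1-s)^{-7/4}$ is increasing. Dropping the nonincreasing factor $\psi$ from the density can only raise its mean. With $r=a/\sigma$,
$$E\bigl[s(1-s)^{-7/4}\bigm|a\bigr]\le\frac{\int_0^1s^2(1+s)(1-s)^{-3/4}e^{-r^2s^2/2}\,ds}{\int_0^1s(1-s^2)e^{-r^2s^2/2}\,ds}\le\frac Cr .$$
Indeed, the ratio is bounded for $r\le2$. For $r>2$ the numerator is at most $Cr^{-3}$ and the denominator is at least $cr^{-2}$.

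By (16),
$$E\bigl[as(1-s)^{-7/4}\bigr]\le C\sigma\le C\,Ea/U .$$
So (2) holds when $U\ge C/\varepsilon_0$. The last assertion follows from $|F_s(\Lambda)-F_0(\Lambda)|\le sF_0(\Lambda)$ and $E[as]\le C\,Ea/U$. □

The following example shows that $U$ is large when the correlation length is short.

**Example 1** Normalize so that $\sum p_j=1$. Suppose that for some large integer $J$ and some $B$,
$$\sum_{j<J}p_j\le v_0,\qquad\sum_jj^2(j+1)^2p_j\le B^2J^4,$$
where $v_0$ is a small absolute constant. We claim that $U\ge cB^{-1}\sqrt{\log J}$.

Write $f=f^-+f^+$, where $f^-$ contains the degrees below $J$. By Jensen's inequality,
$$Ef_j(x^*)\ge E\max f-E\max(f-f_j)\ge0 .$$
The expansion of the continuous Gaussian field $\mathcal Lf$ converges uniformly in mean. Therefore
$$E[-\mathcal Lf(x^*)]\ge J^2Ef^+(x^*)\ge J^2\bigl(E\max f^+-E\max f^-\bigr).$$

The bound $|P_j(\cos t)|\le(j\sin t)^{-1/2}$ gives $cJ$ points on an arc at which the correlations of $f^+$ are at most $1/2$. Sudakov's inequality then gives $E\max f^+\ge c\sqrt{\log J}$. By Bernstein's inequality, $\max|f^-|$ is at most twice its maximum on a net of $CJ^2$ points, so $E\max f^-\le C\sqrt{v_0\log J}$. This proves the claim.

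Consider the heat kernel and Matérn spectra
$$p_j\propto(2j+1)e^{-\varepsilon^2j(j+1)},\qquad p_j\propto(2j+1)\bigl(1+\varepsilon^2j(j+1)\bigr)^{-\nu-1},$$
with $\nu>3$ fixed. Take $J$ to be a small fixed multiple of $1/\varepsilon$. Then $B$ stays bounded as $\varepsilon\to0$, so Theorem 3 applies for every sufficiently small $\varepsilon$. It also applies to the random spherical harmonic of any sufficiently large odd degree $J$, for which $p_J=1$. □

## 5 PROBABILITIES WITH ARBITRARY PEAKS

### 5.1 Lattice Algorithms

Rotation invariance alone does not make the hexagonal grid optimal. Bergstra and Bengio (2012) observed that random search beats a product grid when some coordinates matter little. When the insensitive direction is random, every lattice has this weakness. The cause is the large empty ellipses that lattices leave; compare Strömbergsson (2011).

**Theorem 4** *Suppose that (A) holds and that $\chi=(1+s)/(1-s)$ is constant, as it is when $f$ is a fixed function composed with a uniformly random rotation. Then every lattice $X$ satisfies*
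$$K(X)\ge\frac{\log\chi-4}{64}\,K_R .$$

**Proof:** We may assume $\chi\ge4$. Give $X$ density one, and let $q=q_{s,\theta}/\sqrt{1-s^2}$, which has determinant one. For a primitive vector $v\in X$, the lattice lies on parallel lines with squared $q$-spacing $1/q(v)$. So the spatial mean of $\min_yq(x-y)$ is at least $1/(12q(v))$.

Independent lattice vectors satisfy $q(v)q(v')\ge1$. At most one primitive pair $\pm v$ therefore has $q(v)<1$, and
$$\frac{K(X)}{K_R}\ge\frac\pi{24}\sum_{v\ \mathrm{primitive}}\Bigl\langle\frac{1_{\{q(v)<1\}}}{q(v)}\Bigr\rangle .$$

Write $q(v)=|v|^2(\chi^{-1/2}\cos^2t+\chi^{1/2}\sin^2t)$ with $t$ uniform. If $|v|<R=\chi^{1/4}/\sqrt2$, then $q(v)<1$ whenever $|\tan t|\le\chi^{-1/2}$. These angles contribute exactly $1/(2|v|^2)$ to the average.

Some translate of the disc of radius $r/2$ contains at least $\pi r^2/4$ lattice points. Hence so does the disc of radius $r$ about $0$. It follows that
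$$\sum_{\substack{v\ \mathrm{primitive}\\|v|<R}}\frac1{|v|^2}\ge\frac6{\pi^2}\sum_{0<|v|<R}\frac1{|v|^2}\ge\frac6{\pi^2}\int_1^R\frac2{r^3}\Bigl(\frac{\pi r^2}4-1\Bigr)dr\ge\frac6{\pi^2}\Bigl(\frac\pi2\log R-1\Bigr).$$
Thus $K(X)/K_R\ge\frac1{16}\log R-\frac1{8\pi}\ge(\log\chi-4)/64$. □

### 5.2 Random Algorithm

Although random search can beat every lattice, it is never asymptotically optimal. A union of four random lattices does better for every distribution. Marklof and Strömbergsson (2014) studied the corresponding thinning of empty regions by unions of lattices in the Lorentz gas.

**Theorem 5** *Under (A),*
$$0.50<\frac{5\pi}{18\sqrt3}\le\frac{K_*}{K_R}<0.95 .$$

**Proof:** For each $s$ and $\theta$, apply $D\ge0$ to the linear image of $X$ in which $q_{s,\theta}$ is Euclidean. This gives $F_s(X)\ge\sqrt{1-s^2}\,F_0(\Lambda)$, which is the lower bound.

For the upper bound, take a Haar distributed lattice of density one with a uniform shift. Let $H$ be the number of its points in an ellipse of area $v$. By affine invariance, $p(v)=P(H=0)$ depends only on $v$, and it is nonincreasing.

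Siegel's (1945) formula states that the mean of the sum of a function over the nonzero lattice vectors is its integral. For the sum over primitive vectors the integral is divided by $\zeta=\pi^2/6$. So $EH=v$ and $EH(H-1)=v^2$, whence $p(v)\le1/(1+v)$.

Join two lattice points of the ellipse when their difference is primitive. The mean number of edges is $v^2/(2\zeta)$. By convexity the graph is connected, so it has at least $H-1$ edges. Therefore
$$p(v)\le1-v+\frac{v^2}{2\zeta}=\mu+(1-\mu)(1-v/\zeta)^2,\qquad\mu=1-\zeta/2 .$$

Let $Z$ be the union of four independent such shifted lattices, each scaled to density $1/4$. For any positive definite form $q$,
$$E\min_{y\in Z}q(x-y)=\frac{\sqrt{\det q}}\pi\cdot4\int_0^\infty p(v)^4dv .$$
Use the quadratic bound for $v\le\zeta$, and $\min(\mu,1/(1+v))$ for $v>\zeta$. Then
$$4\int_0^\infty p^4\le4\Bigl[\zeta\int_0^1\bigl(\mu+(1-\mu)t^2\bigr)^4dt+\mu^4\Bigl(\frac1\mu-1-\zeta\Bigr)+\frac{\mu^3}3\Bigr]<0.941 .$$

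It remains to pass to patterns. Extend $Z\cap[0,R)^2$ periodically and add $M\mathbb Z^2$, where $R$ is a multiple of $M$. For the resulting pattern $X_R$, the minimum of $q_{s,\theta}(x-y)$ is at most $M^2$. By the variance formula for $H$, its density tends to $1+M^{-2}$ in mean as $R\to\infty$. Stationarity of $Z$ and bounded convergence give
$$\limsup_{R\to\infty}EK(X_R)\le0.941\,(1+M^{-2})K_R .$$
Let $M\to\infty$. □

## 6 CONCLUSIONS

On the sphere, the best passive algorithm depends on the distribution of the shape of the highest peak. If that peak is usually close to round, in the sense of (2), no placement of sites improves on the asymptotic constant of the hexagonal grid. The standard smooth Gaussian models of Example 1 are of this kind once their correlation length is short enough. For them, random search needs about $18\sqrt3/(5\pi)\approx1.98$ times as many observations as the optimal algorithm, against a factor of six in error on the circle.

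If the peak is very elongated in an unknown direction, the comparison is reversed and random search beats every lattice. Even then a union of four lattices improves on it.

We have not computed the thresholds $\varepsilon_0$ and $U_0$. Whether the hexagonal grid is optimal for every smooth isotropic Gaussian field remains open, as does the optimal pattern for very elongated peaks.
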